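\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem,cite}

\def\R{\mathbb R}
\def\Mod{\mathscr M}
\def\Cont{\mathscr C}
\def\PW{\mathsf{PW}}
\def\G{\mathcal G}
\def\d{\mathrm d}
\def\e{\mathrm e}
\def\i{\mathrm i}
\def\Del{\Mod_{\lambda,\sigma}^{h,j_\alpha}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Sharp Range Limits for Modulo Hysteresis Encoding\\ with Soft Folds and a Reset Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The delayed modulo hysteresis operator of Beckmann and Jeschke waits for a reset time $\sigma$ between folds, which lets it model folding transitions that start with zero slope. Steep inputs force $\sigma$ to be small. We prove that small reset times make the encoder unstable. If the transition starts like $t^\beta$ times a smooth positive factor, with $\beta>1$, then every Lipschitz input whose first threshold crossing is transversal produces an output of size at least a constant times $1/\sigma$ as $\sigma\to0$. For Lipschitz transitions of this kind with continuous positive speed, the range needed for a bandlimited waveform therefore grows linearly in the largest admitted amplitude, even with the best reset time. For the cubic transition $3t^2-2t^3$ we determine the asymptotic constant, $5/16$, and show that the oscillation never ends. The condition $\beta>1$ cannot be relaxed to $\beta\ge1$: with the quadratic transition $2t-t^2$, every integrable bandlimited input exceeds the threshold by only $O(\sigma)$.
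\end{abstract}

\section{Introduction}

An analog-to-digital converter records values in a fixed interval $[-\lambda,\lambda]$ and clips everything else. Unlimited sampling \cite{BKR} avoids this loss by folding the signal into that interval before it is sampled. Its appeal is that one threshold $\lambda$ serves inputs of all amplitudes.

A physical fold takes time. Florescu, Krahmer and Bhandari \cite{FKB} model it by a linear ramp of duration $\alpha$ and height
\[
c=2\lambda-h,
\]
where $h$ is a hysteresis parameter. Their encoder $\Mod_H$ computes the folding times as if folds were instantaneous, and its output can leave $[-\lambda,\lambda]$. Beckmann and Jeschke \cite{BJ25,BJ26} trigger the folds by the actual output and replace the ramp by a general folding function $j_\alpha$. For concave $j_\alpha$ this keeps the output in range. To admit transitions that start from rest, they impose a reset time $\sigma>0$ between folds. The resulting delayed operator $\Del$ is the main model in their experiments, where it is combined with
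\[
j_\alpha^{(1)}(t)=\tfrac t\alpha,\qquad
j_\alpha^{(2)}(t)=2\tfrac t\alpha-(\tfrac t\alpha)^2,\qquad
j_\alpha^{(3)}(t)=3(\tfrac t\alpha)^2-2(\tfrac t\alpha)^3,\qquad 0\le t\le\alpha .
\]

To our knowledge, the only range guarantee for this operator is \cite[Theorem 4]{BJ26}. For nondecreasing $j_\alpha$ and $\sigma\le\alpha$ it gives $\|\Del g\|_\infty\le\lambda+\sigma\|g'\|_\infty$ under three conditions:
\begin{enumerate}[label=\Roman*)]
\item $j_\alpha$ is concave on $[\sigma,\alpha]$;
\item $\|g'\|_\infty\le L_\sigma:=c\,j_\alpha(\sigma)/\sigma$;
\item $\|g''\|_\infty\le 2h/\alpha^2$.
\end{enumerate}
For $j_\alpha^{(3)}$ these require $\sigma\ge\alpha/2$ and exclude all slopes above $9c/(8\alpha)$. The encoder can fold at the rate $c/\sigma$, so one may hope that a shorter reset time gives a bounded range for steeper inputs. We show that this is true for $j_\alpha^{(2)}$ and false for $j_\alpha^{(3)}$. The failure extends to all \emph{soft} folding functions (Definition~\ref{def:soft}), which are increasing and start like $t^\beta$ with $\beta>1$.

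\paragraph*{Contribution}
We prove the following results on $\Del$.
\begin{enumerate}[label=\roman*)]
\item For soft $j_\alpha$ and every Lipschitz input whose first threshold crossing is transversal, the output has size of order $c\alpha/\sigma$ as $\sigma\to0$. This order is reached within any fixed fraction of one transient (Proposition~\ref{prop:upper} and Theorem~\ref{thm:blowup}).
\item For soft $j_\alpha$, $h<\lambda$ and small $\sigma$, condition II) is exact. The worst exceedance of the threshold is $O(\sigma^\beta)$ under the slope bound $L_\sigma$, and at least of order $1/\sigma$ under every larger bound (Theorem~\ref{thm:slope}).
\item For soft $j_\alpha$, no reset time gives unlimited dynamic range. The range needed for all multiples of a bandlimited waveform, up to a large amplitude, is comparable to the largest change of the input during one transient (Theorem~\ref{thm:range}).
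\item For $j_\alpha^{(3)}$, the size in i) is $(\frac5{16}+o(1))\,c\alpha/\sigma$, and it recurs forever (Theorem~\ref{thm:cubic}).
\item If $j_\alpha'$ is convex and Lipschitz on $(0,\infty)$, as for $j_\alpha^{(2)}$, the exceedance is $O(\sigma)$ for every bounded input with bounded, integrable second derivative. Conditions II) and III) are not needed (Theorem~\ref{thm:convex}).
\end{enumerate}

The mechanism behind i) is known in control theory. Relay feedback around a finite-dimensional plant of relative degree at least three has an unstable equilibrium \cite{Anosov}, and relay oscillations have been studied extensively \cite{Tsypkin,JRA,TGC}. Our setting has a dead zone that makes the rest state stable, pulses of a fixed size, and a plant that is not finite-dimensional. Moreover, we need an amplitude bound along the particular trajectory that the input excites. We use a Popov multiplier \cite{Popov}, a tool applied to instability in \cite{BL} and to pulse modulation in \cite{GC}, and localize it at every time scale. For v) we adapt the functional of Levin and Nohel \cite{LN} to integer fold counts. A different limit of unlimited sampling, the instability of inverting ideal folds, is treated in \cite{RS}.

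\paragraph*{Paper overview}
Section~\ref{sec:op} recalls the operator and bounds its range from above. Section~\ref{sec:soft} contains the lower bounds. The cubic transition is analysed in Section~\ref{sec:cubic} and convex folding speeds in Section~\ref{sec:convex}. Section~\ref{sec:comparison} compares the results, and Section~\ref{sec:conclusion} lists open questions.

\section{The Delayed Modulo Operator}\label{sec:op}

Throughout, $\lambda,\alpha,\sigma>0$ and $0<h<2\lambda$. A \emph{folding function} is a continuous function $j_\alpha$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\alpha,\infty)$. An \emph{input} is a Lipschitz function $g\colon\R\to\R$ with $|g|<\lambda$ on $(-\infty,\tau_0]$ for some $\tau_0$. Every element of $\PW_\Omega$, the space of real square-integrable functions of bandwidth $\Omega$, is an input.

\begin{definition}[{\cite[Definition 4]{BJ26}}]\label{def:op}
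Let $\nu_0=\tau_0-\sigma$ and $\xi_0=g$. For $n\ge1$ set
\[
\nu_n=\inf\{t>\nu_{n-1}+\sigma \mid |\xi_{n-1}(t)|\ge\lambda\},\qquad
s_n=\sgn\xi_{n-1}(\nu_n),\qquad
\xi_n=\xi_{n-1}-c\,s_n\,j_\alpha(\cdot-\nu_n),
\]
stopping if $\nu_n=\infty$. The output is
\[
y=\Del g=g-z,\qquad z=c\sum\nolimits_n s_n\,j_\alpha(\cdot-\nu_n).
\]
\end{definition}

Sums over $n$ run over the finite folding points with $n\ge1$. We write $e_n=|y(\nu_n)|-\lambda$ for the exceedance at the $n$th fold, and put $e_n=0$ if $n=0$ or $\nu_n=\infty$. Two folds are \emph{adjacent} if their distance is exactly $\sigma$. In all proofs and auxiliary lemmas we measure amplitude in units of $c$ and time in units of $\alpha$. Thus $c=\alpha=1$ and $\lambda>\frac12$, and we write $j$ for the rescaled function $j_\alpha(\alpha\,\cdot)$.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
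\item We have $s_ny(\nu_n)=\lambda+e_n$ with $e_n\ge0$ and $e_1=0$.
\item We have $|y|\le\lambda$ outside $\bigcup_n[\nu_n,\nu_n+\sigma)$. In particular $|y(\nu_n+\sigma)|\le\lambda+e_{n+1}$, and $e_n>0$ only if $\nu_{n-1}$ and $\nu_n$ are adjacent.
\item For any function $f$ and $t\le t'\le t+\sigma$, the sum $\sum_n|f(t'-\nu_n)-f(t-\nu_n)|$ is at most the variation of $f$ on $(-\infty,t'-\nu_1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from continuity and from $y=\xi_n$ on $(-\infty,\nu_{n+1}]$. In (c), the intervals $[t-\nu_n,t'-\nu_n]$ have disjoint interiors.
\end{proof}

We begin with an upper bound, against which the lower bounds will be measured. Let
\[
\osc_\alpha(g)=\sup_{|t-t'|\le\alpha}|g(t)-g(t')|,\qquad
M_j=\max_{0\le\tau\le1}\int_0^\tau(1-2j(t))\,\d t .
\]

\begin{proposition}\label{prop:upper}
If $j_\alpha$ is nondecreasing and $\osc_\alpha(g)\le c\alpha/\sigma$, then
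\[
\|y\|_\infty\le\lambda+3c+2\osc_\alpha(g)+M_j\,\frac{c\alpha}\sigma .
\]
\end{proposition}

\begin{proof}
By symmetry, suppose that $y(t_0)=\lambda$ and $y>\lambda$ on $(t_0,t_0+\tau]$. By Lemma~\ref{lem:basic}, all folds in this interval are positive, and the $i$th of them occurs by time $t_0+i\sigma$ whenever $i\sigma\le\tau$. Together they lower $y(t_0+\tau)$ by at least
\[
\sum\nolimits_{i\ge1}j(\tau-i\sigma)\ge\frac1\sigma\int_0^\tau j(t)\,\d t-1 .
\]
An earlier fold contributes at most $\psi(t_0-\nu_n)$ to $y(t_0+\tau)-y(t_0)$, where $\psi=j(\cdot+\tau)-j\ge0$. The points $t_0-\nu_n$ are $\sigma$-separated and $\Var\psi\le2$. So these contributions total at most $\sigma^{-1}\int_0^\infty\psi+2=\sigma^{-1}\int_0^\tau(1-j)+2$. Hence
\[
y(t_0+\tau)\le\lambda+3+(1+\tau)\osc_1(g)+\frac1\sigma\int_0^\tau(1-2j(t))\,\d t .
\]
The right-hand side is nonincreasing for $\tau\ge1$, which gives the claim.
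\end{proof}

\section{Lower Bounds for Soft Folding Functions}\label{sec:soft}

\begin{definition}\label{def:soft}
A folding function is \emph{soft of order $\beta>1$} if it is Lipschitz, has a continuous positive derivative on $(0,\alpha)$, and satisfies
\begin{equation}\label{eq:germ}
j_\alpha(t)=t^\beta a(t)\quad\text{for }0\le t\le\delta,
\end{equation}
with some $\delta>0$ and $a\in\Cont^\infty[0,\delta]$, $a(0)>0$.
\end{definition}

For example, $j_\alpha^{(3)}$ is soft of order $2$. The first folding point does not depend on $\sigma$. For $L,v>0$ let $\G_{L,v}$ be the class of inputs with $\|g'\|_\infty\le L$, $\nu_1<\infty$ and
\[
s_1\bigl(g(\nu_1+t)-g(\nu_1)\bigr)\ge vt\quad\text{for }0\le t\le v .
\]
This is what we mean by a transversal first crossing. Every $g\in\PW_\Omega$ with $\nu_1<\infty$ and $g'(\nu_1)\ne0$ lies in such a class, however slightly it exceeds the threshold.

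\subsection{A weighted inequality}

In this subsection and the next, $g\in\G_{L,v}$, and we may assume $\nu_1=0$ and $s_1=1$. Up to time $\delta\le1$ the output depends only on $j|_{[0,\delta]}$. We therefore extend $a$ smoothly to $[0,\infty)$, constant for large $t$, and \emph{replace $j$ by $t^\beta a(t)$ for all $t\ge0$}. Definition~\ref{def:op} and Lemma~\ref{lem:basic} remain valid.

Positive constants $C,C_1,C_2$ depend only on $j$, while $C'$ may also depend on $\lambda,L,v$. We have $|j|\le Ct^\beta$, $|j'|\le Ct^{\beta-1}$ and $|j''|\le Ct^{\beta-2}$. Thus $z$ is continuously differentiable, $z$ and $z'$ grow at most polynomially, and Lemma~\ref{lem:basic}(c) gives
\begin{equation}\label{eq:incr}
|z(t')-z(t)|\le Ct'^{\,\beta},\qquad |z'(t')-z'(t)|\le Ct'^{\,\beta-1}\qquad(0\le t\le t'\le t+\sigma).
\end{equation}

\begin{lemma}\label{lem:popov}
There are $\theta\in\{\pm\frac14\}$ and $\gamma_0\ge1$, depending only on $j$, such that for all $\gamma\ge\gamma_0$,
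\begin{equation}\label{eq:popov}
\sum_n\e^{-2\gamma\nu_n}s_n\Bigl(\gamma\bigl(\lambda-z(\nu_n)\bigr)-\theta z'(\nu_n)\Bigr)
\le C\gamma^{\beta+2}\int_0^\infty\e^{-2\gamma t}\bigl(z(t)^2+\lambda^2\bigr)\,\d t .
\end{equation}
\end{lemma}

\begin{proof}
Let $J$ be the Laplace transform of $j$. Fix an integer $m\ge\beta+2$ and subtract from $a$ its Taylor polynomial of degree $m-1$. The remainder times $t^\beta$, extended by zero, is in $\Cont^m(\R)$ with polynomially bounded derivatives. Integration by parts therefore gives
\[
J(w)=A_0w^{-\beta-1}\bigl(1+O(|w|^{-1})\bigr),\qquad A_0=a(0)\Gamma(\beta+1),
\]
uniformly for $\re w\ge1$. We claim that, for suitable $\theta$ and $\gamma_0$,
\begin{equation}\label{eq:freq}
\re\bigl[(\gamma+\theta w)J(w)\bigr]\ge-C\gamma^{\beta+2}|J(w)|^2\qquad(w=\gamma+\i\omega,\ \gamma\ge\gamma_0).
\end{equation}
By symmetry let $\omega\ge0$, and write $\arg w=\frac\pi2-\varphi$, so that $\sin\varphi=\gamma/|w|$. The left-hand side divided by $A_0|w|^{-\beta}$ equals
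\[
\theta\cos\bigl(\beta(\tfrac\pi2-\varphi)\bigr)+\sin\varphi\,\cos\bigl((\beta+1)(\tfrac\pi2-\varphi)\bigr)+O(\varphi/\gamma).
\]
If $\cos\frac{\pi\beta}2\ne0$, give $\theta$ the sign of this number. Otherwise $\beta$ is an odd integer. Then let $\varsigma=\sin\frac{\pi\beta}2$ and $\theta=\varsigma/4$. The expression becomes $(\frac\beta4-\varsigma)\varphi+O(\varphi^2)+O(\varphi/\gamma)$, and $\frac\beta4>\varsigma$ because $\varsigma=1$ forces $\beta\ge5$. In both cases the expression is positive for $\varphi\le\varphi_0$ and $\gamma\ge\gamma_0$, with $\varphi_0$ small and $\gamma_0$ large. For $\varphi>\varphi_0$ we have $|w|\le C\gamma$, so $|\gamma+\theta w|\le C\gamma^{\beta+2}|J(w)|$ after enlarging $\gamma_0$. This proves \eqref{eq:freq}.

Put $\widehat\mu(w)=\sum_ns_n\e^{-w\nu_n}$. The transforms of $z$ and $z'$ are $J\widehat\mu$ and $wJ\widehat\mu$. Both are integrable on the line $\re w=\gamma$, since $\beta>1$. Fourier inversion, \eqref{eq:freq} and Plancherel's theorem yield
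\[
\sum_n\e^{-2\gamma\nu_n}s_n\bigl(\gamma z(\nu_n)+\theta z'(\nu_n)\bigr)
=\frac1{2\pi}\int_\R\re\bigl[(\gamma+\theta w)J\bigr]\,|\widehat\mu|^2\,\d\omega
\ge-C\gamma^{\beta+2}\int_0^\infty\e^{-2\gamma t}z^2\,\d t .
\]
The remaining term in \eqref{eq:popov} is
\[
\gamma\lambda\,\widehat\mu(2\gamma)=\frac{\gamma}{J(2\gamma)}\int_0^\infty\e^{-2\gamma t}\lambda z\,\d t
\le C\gamma^{\beta+2}\int_0^\infty\e^{-2\gamma t}(z^2+\lambda^2)\,\d t .\qedhere
\]
\end{proof}

\subsection{Growth across time scales}

The left-hand side of \eqref{eq:popov} is linear in the exceedances and the right-hand side is quadratic. Many folds or sizeable exceedances before a time $T$ therefore force a large exceedance soon afterwards. To make this precise, set
\[
q=\frac{\beta-1}{2\beta^2}<\frac1{\beta+1},\qquad p=\frac3q>3(\beta+1),\qquad T_0=\sigma^q .
\]
Given $\varepsilon>0$ and $K\ge1$, call a folding point $\nu_n>0$ \emph{large} if $\sigma e_n\ge\varepsilon\nu_n^{\beta+1}$. Let $u(T)$ be the first large folding point in $(T/K,1)$, and let $u(T)=1$ if there is none.

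\begin{lemma}\label{lem:scale}
There are $\varepsilon,K$ depending only on $j$, and $\eta,\sigma_1>0$ depending on $j,\lambda,L$, such that for $\sigma\le\sigma_1$ and $T_0\le T\le1$,
\begin{equation}\label{eq:scale}
N(T)+\sum_{\nu_n\le T}e_n\le C\sigma^{-2}\,T^{p+1}u(T)^{\beta+1-p}+C'\bigl(T^{-\beta}+\sigma^{-1}T^{p+1}\bigr).
\end{equation}
Here $N(T)$ is the number of folds in $[0,T]$ if $2T\le\eta$, and $N(T)=0$ otherwise.
\end{lemma}

\begin{proof}
Define the decreasing functions
\[
W(t)=\e^{-2\gamma_0t}(t+T)^{-p},\qquad \chi(t)=-\frac{W'(t)}{2W(t)}=\gamma_0+\frac p{2(t+T)},
\]
and write $W_n,\chi_n$ for their values at $\nu_n$. We integrate \eqref{eq:popov} over $\gamma>\gamma_0$ against the density
\[
\frac{2^p}{\Gamma(p)}(\gamma-\gamma_0)^{p-1}\e^{-2(\gamma-\gamma_0)T}.
\]
This turns $\e^{-2\gamma t}$ into $W$, $\gamma\e^{-2\gamma t}$ into $W\chi$, and $\gamma^{\beta+2}\e^{-2\gamma t}$ into at most $CW\chi^{\beta+2}$. All sums and integrals converge absolutely. Since $g(0)=\lambda$, we have $s_n(\lambda-z(\nu_n))\ge\lambda+e_n-L\nu_n$. Hence
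\begin{equation}\label{eq:int}
\sum_nW_n\chi_n(\lambda+e_n-L\nu_n)\le\theta\sum_nW_ns_nz'(\nu_n)+C\int_0^\infty W\chi^{\beta+2}(z^2+\lambda^2)\,\d t .
\end{equation}

\underline{Step 1: the derivative term.} With $D_n=L+C(\nu_n+\sigma)^{\beta-1}$ we have
\[
\frac{e_n-e_{n-1}}\sigma-D_n\le-s_nz'(\nu_n)\le\frac{e_{n+1}-e_n}\sigma+D_n .
\]
The upper bound follows from $s_n(y(\nu_n+\sigma)-y(\nu_n))\le e_{n+1}-e_n$ and \eqref{eq:incr}. If $\nu_{n-1}$ and $\nu_n$ are adjacent folds, the lower bound follows in the same way from $s_n(y(\nu_n)-y(\nu_{n-1}))\ge e_n-e_{n-1}$. Otherwise $e_n=0$ and $s_ny\le\lambda$ just before $\nu_n$, so that $-s_nz'(\nu_n)\ge-L$.

We now sum by parts. Since $W$ decreases, $\sum_nW_n(e_n-e_{n-1})\ge0$. By Lemma~\ref{lem:basic}(b), and since $\sigma/T\le\sigma^{1-q}$ is small,
\[
\sum_nW_n(e_{n+1}-e_n)=\sum_{n\ge2}\bigl(W(\nu_n-\sigma)-W_n\bigr)e_n\le3\sigma\sum_nW_n\chi_ne_n .
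\]
For either sign of $\theta$, the derivative term in \eqref{eq:int} is thus at most $\frac34\sum_nW_n\chi_ne_n+\sum_nW_nD_n$.

\underline{Step 2: the other terms.} By \eqref{eq:incr}, $z^2+\lambda^2\le2e_n^2+C'(1+t)^{2\beta}$ on $[\nu_n,\nu_n+\sigma)$. Outside these intervals the same bound holds without $e_n$. Choose $\eta\le1$ so that $L\nu_n+D_n/\chi_n\le\lambda/2$ whenever $\nu_n+T\le\eta$. Over the remaining indices, the sum of $W_n(\chi_nL\nu_n+D_n)$ is at most $C'/\sigma$. So \eqref{eq:int} gives
\begin{equation}\label{eq:main}
\frac\lambda2\sum_{\nu_n+T\le\eta}W_n\chi_n+\frac14\sum_nW_n\chi_ne_n
\le C_1\sigma\sum_nW_n\chi_n^{\beta+2}e_n^2+C'\bigl(T^{-p-\beta-1}+\sigma^{-1}\bigr).
\end{equation}

\underline{Step 3: absorption.} At most $\nu_n/\sigma$ folds precede $\nu_n$, so $\sigma e_n\le L\sigma\nu_n+C\nu_n^{\beta+1}$. For fixed $K$ and small $\sigma$ we have $L\sigma\le(T_0/K)^\beta$ and $\sigma\le T_0/K$. Then
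\[
\sigma e_n\le C_2\max\{\nu_n,T/K\}^{\beta+1},
\]
with $C_2$ independent of $K$. Define $\varepsilon$ by $C_1\varepsilon(2\gamma_0+p/2)^{\beta+1}=\frac18$, and choose $K\ge1$ with $C_2K^{-\beta-1}\le\varepsilon$.

If $\nu_n<u(T)$, then $\sigma e_n\le\varepsilon(\nu_n+T)^{\beta+1}$ and $(\nu_n+T)\chi_n\le2\gamma_0+p/2$. The corresponding term on the right of \eqref{eq:main} is at most $\frac18W_n\chi_ne_n$ and can be moved to the left. For the other indices we use $W_n\chi_n^{\beta+2}\le C\nu_n^{-p-\beta-2}$. They contribute at most
\[
C\sigma^{-1}\sum_{\nu_n\ge u(T)}\nu_n^{\beta-p}\le C\sigma^{-2}u(T)^{\beta+1-p}.
\]
Finally, $W_n\chi_n\ge T^{-p-1}/C$ for $\nu_n\le T$. This proves \eqref{eq:scale}.
\end{proof}

We can now prove the main lower bound. It uses only the behaviour of $j_\alpha$ near $0$.

\begin{theorem}\label{thm:blowup}
Let the folding function $j_\alpha$ satisfy \eqref{eq:germ} with $\beta>1$. There is $\kappa\in(0,\frac14]$, depending only on $j$, with the following property. For all $L,v>0$ and $\tau\in(0,1]$ there is $\sigma_0>0$ such that
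\[
\max_{\nu_1\le t\le\nu_1+\tau\alpha}|\Del g(t)|\ge\kappa\,\tau^{\beta+1}\,\frac{c\alpha}\sigma
\qquad\text{for all }\sigma\le\sigma_0,\ g\in\G_{L,v}.
\]
\end{theorem}

\begin{proof}
Put $t_0=\tau\delta$. We first find one large folding point. If the first $n$ folds are positive and occur at $0,\sigma,\dots,(n-1)\sigma$, then
\[
\xi_n(n\sigma)\ge\lambda+vn\sigma-Cn(n\sigma)^\beta>\lambda
\]
as long as $n\sigma<\min\{v,(v\sigma/C)^{1/\beta}\}$. In that case another positive fold occurs at $n\sigma$. For small $\sigma$ it follows that $N(T_0)\ge\sigma^{1/\beta-1}/C'$. On the other hand, $T_0^{-\beta}=\sigma^{(1/\beta-1)/2}$ and $T_0^{p+1}\le\sigma^3$. So \eqref{eq:scale} implies $1\le C\sigma\,u(T_0)^{\beta+1-p}$ for small $\sigma$. Hence $u(T_0)\to0$, uniformly on $\G_{L,v}$, and there is a large folding point in $(T_0/K,t_0]$.

Let $\nu_m$ be the last large folding point in $(T_0/K,t_0]$. We claim that $t_0\le C\nu_m$. This is clear if $K\nu_m>1$. Otherwise take $T=K\nu_m\in[T_0,1]$, so that $u(T)\ge t_0$. By Lemma~\ref{lem:basic}(b) and \eqref{eq:incr},
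\[
e_n-e_{n-1}\le L\sigma+C\nu_m^\beta\le C\nu_m^\beta\qquad(n\le m).
\]
Consequently
\[
\sum_{n\le m}e_n\ge\frac{e_m^2}{2C\nu_m^\beta}\ge\frac{\varepsilon^2\nu_m^{\beta+2}}{2C\sigma^2}.
\]
The ratio of the $C'$-term in \eqref{eq:scale} to this quantity is at most $C'(\sigma^2T_0^{-2\beta-2}+\sigma)$. It tends to zero because $q(\beta+1)<1$. For small $\sigma$ we obtain $\nu_m^{\beta+2}\le C\nu_m^{p+1}t_0^{\beta+1-p}$, which is the claim.

Thus $|y(\nu_m)|\ge e_m\ge\varepsilon(t_0/C)^{\beta+1}/\sigma$. Since $\nu_m\le\delta$, this also holds for the original folding function.
\end{proof}

\subsection{The exact slope threshold}

We return to the original folding function. Let $E(\sigma,L)$ be the supremum of $\|\Del g\|_\infty-\lambda$ over all inputs with $\|g'\|_\infty\le L$. For soft $j_\alpha$ and small $\sigma$, condition I) fails. Nevertheless, the bound of \cite{BJ26} holds under condition II) alone, and the value $L_\sigma$ cannot be increased at all.

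\begin{theorem}\label{thm:slope}
Let $j_\alpha$ be soft of order $\beta$ and let $h<\lambda$. For all sufficiently small $\sigma$,
\[
E(\sigma,L_\sigma)\le c\,j_\alpha(\sigma)=O(\sigma^\beta),
\qquad\text{whereas}\qquad
E(\sigma,L)\ge\kappa\,\frac{c\alpha}\sigma\quad\text{for every }L>L_\sigma .
\]
The lower bound holds even for smooth, compactly supported inputs that satisfy condition III).
\end{theorem}

\begin{proof}
The quotient $j(t)/t$ is positive on $(0,1]$, increases strictly near $0$, and tends to $0$ there. So for small $\sigma$ we have $L_\sigma<h$ and $j(t)>L_\sigma t$ on $(\sigma,1]$.

Let $\|g'\|_\infty\le L_\sigma$. Suppose that $|y(\nu_n)|=\lambda$ and that all earlier folds are complete at $\nu_n$. For $t\in[0,1]$,
\[
-\lambda<\lambda-1-L_\sigma\le s_n\xi_n(\nu_n+t)\le\lambda+L_\sigma t-j(t).
\]
The right-hand side is at most $\lambda+j(\sigma)$, and it is less than $\lambda$ for $t>\sigma$. Hence $\nu_{n+1}>\nu_n+1$, and the upper bound follows by induction.

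Now let $L>L_\sigma$ and $L'=\min\{L,\frac32L_\sigma\}$. Fix a smooth, compactly supported $G$ with $\|G'\|_\infty=1$, $|G|<\lambda$ on $(-\infty,0)$, and $G(x)=\lambda+x$ near $0$. The input $g(t)=G(L't)$ satisfies III) for small $\sigma$. It has positive folds at $0$ and at $\sigma$, because $\xi_1(\sigma)=\lambda+(L'-L_\sigma)\sigma>\lambda$. For $2\sigma<t\le1$,
\[
\xi_2(t)\le\lambda+\tfrac32L_\sigma t-j(t)-j(t-\sigma)<\lambda .
\]
As $\sigma\to0$, $\xi_2$ converges uniformly on $[0,1]$ to $\lambda-2j$. The condition $h<\lambda$ means $\lambda<1$, so there is a unique $t_*\in(0,1)$ with $j(t_*)=\lambda$. It follows that $\nu_3\to t_*$ and $s_3=-1$. Moreover, $\xi_2'\le-j'(t_*)$ on a fixed neighbourhood of $t_*$ for small $\sigma$. Hence the input $t\mapsto\xi_2(\max\{t,t_*/2\})$ lies in one of the classes of Theorem~\ref{thm:blowup}, with parameters independent of $\sigma$ and $L$. Its output agrees with $y$ on $[\nu_3,\infty)$, and Theorem~\ref{thm:blowup} with $\tau=1$ completes the proof.
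\end{proof}

\subsection{Dynamic range under the best reset time}

Suppose that the waveform $g$ is known, that only its amplitude varies, and that $\sigma$ may be chosen freely. The range the converter must then cover is
\[
\mathcal R_g(A)=\inf_{\sigma>0}\ \sup_{0<A'\le A}\|\Del(A'g)\|_\infty .
\]

\begin{theorem}\label{thm:range}
Let $j_\alpha$ be soft and $0\ne g\in\PW_\Omega$. For all sufficiently large $A$,
\[
\tfrac\kappa2\,A\osc_\alpha(g)\le\mathcal R_g(A)\le\lambda+3c+3A\osc_\alpha(g).
\]
\end{theorem}

\begin{proof}
Write $D=A\osc_1(g)$. The upper bound is Proposition~\ref{prop:upper} with $\sigma=1/D$, since $M_j\le1$.

The function $g$ is analytic, so it has only countably many critical values. We can thus fix $A_1>\lambda/\|g\|_\infty$ such that the first crossing of $A_1g$ is transversal. Let $A\ge A_1$ be large. If $\sigma\le2/D$, Theorem~\ref{thm:blowup} shows that $A_1g$ has an output of size at least $\kappa D/2$. If $\sigma>2/D$, use the input $Ag$. Lemma~\ref{lem:basic}(c) gives $\osc_1(z)\le1+1/\sigma$, so $2\|y\|_\infty\ge D/2-1$. For large $D$ this implies $\|y\|_\infty\ge D/8\ge\kappa D/2$.
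\end{proof}

\section{The Cubic Transition}\label{sec:cubic}

For $j_\alpha=j_\alpha^{(3)}$ we now determine the constant and the behaviour for large times. Put
\[
\phi(t)=\int_0^t(1-2j(r))\,\d r=t-2t^3+t^4\qquad(0\le t\le1).
\]
This function is concave and symmetric about $\frac12$, and $M_j=\phi(\frac12)=\frac5{16}$. We will see that limits of $\sigma y$ are bounded solutions on $\R$ of the relay equation
\begin{equation}\label{eq:relay}
Y'=-j'*U,\qquad |U|\le1,\qquad U=\sgn Y\ \text{ a.e.\ on }\{Y\ne0\}.
\end{equation}
An \emph{excursion} is a connected component of $\{Y\ne0\}$. We first show that one long excursion suffices to reach the maximal oscillation.

\begin{lemma}\label{lem:trap}
Let $Y$ be a bounded solution of \eqref{eq:relay} with an excursion of length at least $\frac12$. For every $\varepsilon>0$ there are arbitrarily large $u$ such that $|Y(u+t)|\ge\phi(t)-\varepsilon$ for all $t\in[0,1]$.
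\end{lemma}

\begin{proof}
Once an excursion has lasted for one time unit, $|Y|'=-1$. So all excursions are bounded intervals. Suppose that an excursion of length at least $1-d$, with $0<d\le\frac12$, ends at time $0$. By symmetry let it be negative. Then $Y'(t)\ge2j(t+1-d)-2j(t)-1$ for $t\ge0$. On $(0,\frac12)$ this is at least $3t-6t^2>0$. Integration also gives
\[
Y(t)\ge\phi(t)-2\int_{1-d}^1(1-j(r))\,\d r=\phi(t)-2d^3+d^4\qquad(0\le t\le1).
\]
On $[\frac12,1-\frac d2]$ the right-hand side is at least $d\,(\frac12-\frac94d^2+\frac{17}{16}d^3)\ge\frac9{128}d$. Hence an excursion of length at least $1-\frac d2$ starts at $0$. Iterating with $d=\frac12,\frac14,\dots$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:entry}
Let $(Y,U)$ solve \eqref{eq:relay} and vanish for $t<0$. If $Y$ does not vanish identically on any interval $[0,t]$ with $t>0$, then it has an excursion of length at least $\frac12$.
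\end{lemma}

\begin{proof}
Assume that all excursions are shorter than $\frac12$. Set
\[
S(t)=\int_0^tU(r)\,\d r,\qquad \widetilde Y(t)=-\int_0^t(3r^2-2r^3)\,U(t-r)\,\d r .
\]
Then $Y=\widetilde Y$ on $[0,1]$, $\widetilde Y\in\Cont^2$, and $\widetilde Y'''=-6U+12S$ almost everywhere.

\underline{Step 1: from one excursion to the next.} Let $(u-\ell,u)\subset[0,1]$ be an excursion of sign $\varsigma$. Put $P=|Y'(u-\ell)|$ and $b=-\varsigma S(u-\ell)$. The differential equation and the two zeros give
\[
\varsigma Y(u-\ell+t)=t(\ell-t)\bigl(P/\ell+(1+2b-\tfrac\ell2)t-\tfrac12t^2\bigr)\qquad(0\le t\le\ell).
\]
Reversing the sign of $U$ at $u$ adds $2t^3-t^4$ to the continuation of this polynomial at time $u+t$. So, as long as $U=-\varsigma$ after $u$, we have $-\varsigma\widetilde Y(u+t)=tF(t)$, where
\[
F(t)=P\bigl(1+\tfrac t\ell\bigr)+(\ell+t)^2\bigl(1+2b-\ell-\tfrac t2\bigr)-2t^2+t^3 .
\]
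Here $F(0)=|Y'(u)|$. If $F(0)>0$, an excursion of the opposite sign starts at $u$. Since $F''(t)=-2+4(b-\ell)+3t$, the function $F$ is concave on $[0,\frac12]$ if $b-\ell\le\frac18$. This will hold in all cases below. We record three values:
\begin{equation}\label{eq:values}
\begin{aligned}
F(\tfrac32\ell)/\ell^2&=\tfrac74+\tfrac52P/\ell^2+\tfrac{25}2b-\tfrac{121}{16}\ell,\\
F(2\ell)/\ell^2&=1+3P/\ell^2+18b-10\ell,\\
F(3\ell)/\ell^2&=-2+4P/\ell^2+32b-13\ell .
\end{aligned}
\end{equation}

\underline{Step 2: small times.} No excursion starts at $0$, because $Y(0)=Y'(0)=Y''(0)=0$ and $Y'''$ would initially have the sign opposite to $Y$. Hence every interval $[0,t]$ contains excursions. An excursion in $[0,\frac1{100}]$ has $|b|,\ell\le\frac1{100}$, so $F(0)>0$ and $F(2\ell)>0$. It is thus followed immediately by one that is more than twice as long.

The excursions near $0$ therefore form an alternating sequence $(t_{n-1},t_n)$ with $t_n\to0$ as $n\to-\infty$. Denote their data by $\ell_n,P_n,b_n,F_n$, and put $\rho_n=\ell_n/\ell_{n-1}$. We have
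\[
b_{n+1}=\ell_n-b_n,\qquad P_{n+1}=P_n+\ell_n^2(1+2b_n-\ell_n),
\]
and $b_n,P_n\to0$ as $n\to-\infty$. If $\rho_k\ge2$ for all $k\le n$, it follows that
\[
b_n=\ell_{n-1}-\ell_{n-2}+\ell_{n-3}-\dots\in[0,\ell_n/2],\qquad P_n\le\sum\nolimits_{k<n}\ell_k^2\le\ell_n^2/3 .
\]
Then $F_n(3\ell_n)\le\ell_n^2(3\ell_n-\frac23)$. So $\rho_n\in[2,3]$ for all sufficiently negative $n$.

\underline{Step 3: up to time $\frac12$.} Suppose that $\rho_k\in[2,3]$ for all $k\le n$ and that $t_n\le\frac12$. Then $\frac32\ell_n\le t_n\le2\ell_n$, so $\ell_n\le\frac13$. The infimum $x_-$ and supremum $x_+$ of $b_k/\ell_k$ over $k\le n$ satisfy $3x_-\ge1-x_+$ and $2x_+\le1-x_-$. Therefore
\begin{equation}\label{eq:cone}
\tfrac15\le b_k/\ell_k\le\tfrac25\quad(k\le n),\qquad
P_n\ge\ell_{n-1}^2\bigl(1-\tfrac35\ell_{n-1}\bigr)\ge\ell_n^2/10 .
\end{equation}
Inserting these bounds and $P_n\le\ell_n^2/3$ into \eqref{eq:values} gives
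\[
F_n(\tfrac32\ell_n)\ge\ell_n^2\bigl(\tfrac74-\tfrac{81}{16}\ell_n\bigr)>0,\qquad
F_n(2\ell_n)\ge\ell_n^2\bigl(\tfrac{13}{10}-\tfrac{32}5\ell_n\bigr),\qquad
F_n(3\ell_n)<0 .
\]
Also $F_n(0)>0$. The next excursion ends before time $1$, so its length is the first positive zero of $F_n$. Hence $\frac32<\rho_{n+1}<3$. If $\ell_n\le\frac15$, then $\rho_{n+1}>2$. If $\ell_n>\frac15$, then $\ell_{n+1}>\frac3{10}$ and $t_{n+1}>\frac12$.

The induction thus continues up to the first index $m$ with $t_m>\frac12$. Write $\ell,P,b,F$ for the data of this excursion, and put $t_m=\frac12+x$. Either $\ell>\frac3{10}$, or $\ell>2\ell_{m-1}\ge t_{m-1}$. In both cases
\[
\tfrac14<\ell<\tfrac12,\qquad 0<x\le\ell .
\]
By \eqref{eq:cone}, $b\ge\frac35\ell_{m-1}\ge\ell/5$. Pairing the terms of the alternating series gives $b\ge t_{m-1}/3$. Moreover, $t_m\le5\ell_{m-1}$. Since $\frac12<t_m<1$, we conclude that
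\begin{equation}\label{eq:last}
b\ge\frac{t_m}8,\qquad P\ge\frac{t_m^2}{25}\Bigl(1-\frac{3t_m}{25}\Bigr)\ge\frac{t_m}{54}.
\end{equation}

\underline{Step 4: the next excursion is long.} As $\rho_k\in[1,3]$ for $k\le m$, pairing terms also gives $|S(t_k)|\le t_k/2$. The function $S$ is piecewise linear, so $|S(t)|\le t/2$ on $[0,t_m]$. For $0\le r\le t_m$, the identity $1-3(1+t)^2+2(1+t)^3=3t^2+2t^3$ and an integration by parts yield
\[
|(Y-\widetilde Y)(1+r)|=\Bigl|\int_0^r(6t+6t^2)\,S(r-t)\,\d t\Bigr|\le\tfrac12\bigl(r^3+\tfrac12r^4\bigr).
\]
For $0\le t\le\frac12$ we have $\max\{t_m+t-1,0\}\le2tx$. On the excursion that starts at $t_m$, including its right endpoint, we therefore get
\begin{equation}\label{eq:final}
|Y(t_m+t)|\ge t\Bigl(F(t)-4t^2\bigl(x^3+\tfrac12x^4\bigr)\Bigr).
\end{equation}
The bracket is concave on $[0,\frac12]$ and positive at $t=0$. By \eqref{eq:last}, its value at $t=\frac12$ is at least
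\[
H(x)=\bigl(x+\tfrac12\bigr)\Bigl(\tfrac1{54}\bigl(1+\tfrac1{2\ell}\bigr)+\tfrac14\bigl(\ell+\tfrac12\bigr)^2\Bigr)-\tfrac3{16}+\tfrac12\ell-\tfrac14\ell^2-\ell^3-x^3-\tfrac12x^4 .
\]
This is concave in $x\in[0,\ell]$. From $\frac1{2\ell}\ge4-8\ell$ and $(\ell+\frac12)^2\ge2\ell$ we obtain
\[
H(0)\ge\tfrac{5-8\ell}{108}-\tfrac5{32}+\tfrac58\ell-\tfrac18\ell^2-\ell^3,\qquad
H(\ell)\ge\tfrac1{27}-\tfrac5{32}+\tfrac{11}{16}\ell+\tfrac18\ell^2-\tfrac74\ell^3-\tfrac12\ell^4 .
\]
Both polynomials are concave on $[\frac14,\frac12]$. The first has the endpoint values $\frac5{1152}$ and $\frac1{108}$. The second has the endpoint values $\frac1{27}-\frac3{512}$ and $\frac1{27}-\frac1{32}$. All four are positive. So the bracket in \eqref{eq:final} is positive on $[0,\frac12]$, and the excursion cannot end by time $t_m+\frac12$. This is a contradiction.
\end{proof}

We transfer these two facts to the encoder by compactness.

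\begin{theorem}\label{thm:cubic}
Let $j_\alpha=j_\alpha^{(3)}$. For all $L,v,\varepsilon>0$ there is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$, every $g\in\G_{L,v}$ causes infinitely many folds and
\[
\Bigl(\frac5{16}-\varepsilon\Bigr)\frac{c\alpha}\sigma\le\limsup_{t\to\infty}|\Del g(t)|\le\|\Del g\|_\infty\le\Bigl(\frac5{16}+\varepsilon\Bigr)\frac{c\alpha}\sigma .
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, consider any sequence $\sigma\to0$, with arbitrary inputs from $\G_{L,v}$ and arbitrary times $u_\sigma$. Put
\[
Y_\sigma(t)=\sigma y(u_\sigma+t),\qquad U_\sigma(t)=\sum\nolimits_ns_n\mathbf 1_{[\nu_n,\nu_n+\sigma)}(u_\sigma+t).
\]
The functions $Y_\sigma$ are uniformly bounded, and Lemma~\ref{lem:basic}(c) gives $|Y_\sigma'+j'*U_\sigma|\le\sigma(L+\Var j')$. Along a subsequence, $Y_\sigma\to Y$ locally uniformly and $U_\sigma\to U$ in the weak-$*$ sense. On a compact interval where $Y\ne0$, Lemma~\ref{lem:basic} shows that $U_\sigma=\sgn Y$ for small $\sigma$. So $(Y,U)$ is a bounded solution of \eqref{eq:relay}.

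We may assume $\varepsilon<\frac15<\phi(\frac14)$. Call a time $u$ \emph{good} if $\sigma|y(u+t)|\ge\phi(t)-\varepsilon$ for all $t\in[0,1]$. Suppose that, along some sequence, there is no good time. Take $u_\sigma=\nu_1$. By Theorem~\ref{thm:blowup}, the limit satisfies the hypotheses of Lemma~\ref{lem:entry}. Lemma~\ref{lem:trap} with $\varepsilon/2$ and local uniform convergence then produce a good time, a contradiction.

Suppose next that, along some sequence, $u_\sigma$ is good but no time in $[u_\sigma+1,\infty)$ is. The limit has no zero in $[\frac14,\frac34]$, and Lemma~\ref{lem:trap} again gives a contradiction. For small $\sigma$ there are thus arbitrarily late good times, which proves the lower bound. With only finitely many folds we would have $|y|\le\lambda$ eventually, which this bound excludes for small $\sigma$.
\end{proof}

For a bandlimited input covered by Theorem~\ref{thm:cubic}, the output does not eventually agree with the input. This return property is a hypothesis of the recovery guarantee in \cite[Theorem 6]{BJ26}, which therefore does not apply.

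\section{Convex Folding Speeds}\label{sec:convex}

We now show that the assumption $\beta>1$ is needed. The following theorem covers $j_\alpha(t)=1-(1-t/\alpha)^m$ for every $m\ge2$, and in particular $j_\alpha^{(2)}$. These functions satisfy Definition~\ref{def:soft} with $\beta=1$.

\begin{theorem}\label{thm:convex}
Let $j_\alpha'$ be convex and Lipschitz on $(0,\infty)$. For every $B>0$ there are $C_B,\sigma_0>0$ such that
\[
\|\Del g\|_\infty\le\lambda+C_B\,\sigma
\]
for all $\sigma\le\sigma_0$ and all inputs with Lipschitz derivative and $\|g\|_\infty+\alpha\|g''\|_{\mathrm L^1}\le cB$. In particular, $\mathcal R_g(A)\le\lambda$ for all $g\in\PW_\Omega\cap\mathrm L^1(\R)$ and all $A>0$.
\end{theorem}

\begin{proof}
Since $g$ is bounded, $\|g'\|_\infty\le B$. Let $B\sigma<\min\{h,\frac14\}$. Between adjacent folds $y$ changes by at most $1+B\sigma<2\lambda$, so adjacent folds have the same sign.

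Write $k=j'$ on $(0,\infty)$ and $k_0=k(0+)$. Then $k$ is nonnegative and nonincreasing, and $\varrho=k''$ is a finite positive measure on $(0,1]$. Convexity and $k(1)=0$ give $k\le|k'|$ almost everywhere. Define
\[
S(t)=\sum_{\nu_n\le t}s_n,\qquad \Delta_r(t)=S(t)-S(t-r),\qquad V(t)=\frac12\int_0^1|k'(r)|\,\Delta_r(t)^2\,\d r .
\]
We have $z'=\int_0^1|k'|\Delta_r\,\d r$ for the right derivative, and $S-z=\int_0^1k\Delta_r\,\d r$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
|z'|\le\sqrt{2k_0V},\qquad |S-z|\le\sqrt{2V}.
\end{equation}
By Fubini's theorem, $V(t)=\frac12\int\int_{t-r}^t(S(t)-S(u))^2\,\d u\,\d\varrho(r)$, with an analogous formula for $z'$. Between folds, almost everywhere,
\[
V'=-\frac12\int\Delta_r^2\,\d\varrho(r),\qquad z''=-\int\Delta_r\,\d\varrho(r).
\]
Each $\Delta_r$ is an integer, so $|\Delta_r|\le\Delta_r^2$. Hence $V'\le-\frac12|z''|$ between folds. At $\nu_n$, the function $V$ jumps by $s_nz'(\nu_n-)+k_0/2$, and $y'$ jumps by $-s_nk_0$.

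Consider the energy
\[
\mathcal E_n=V(\nu_n)+\frac{e_n}\sigma-g'(\nu_n)S(\nu_n)+\tfrac12s_ny'(\nu_n+).
\]
Then $\mathcal E_1=-\frac12s_1g'(\nu_1)\le0$. For $n\ge2$ and $I=(\nu_{n-1},\nu_n)$, the terms containing $k_0$ cancel and
\[
\mathcal E_n-\mathcal E_{n-1}=\int_I(V'-g''S)\,\d t+Q_n,\qquad
Q_n=\frac{e_n-e_{n-1}}\sigma-\frac{s_ny'(\nu_n-)+s_{n-1}y'(\nu_{n-1}+)}2 .
\]
We claim that $Q_n\le\frac12\int_I|y''|$.

\underline{Case 1:} The two folds are adjacent. Then $Q_n$ is the mean of $s_ny'$ over $I$ minus the average of its endpoint values, and the claim follows.

\underline{Case 2:} They are not adjacent. Then $e_n=0$ and $s_ny'(\nu_n-)\ge0$. Therefore $s_{n-1}y'(\nu_{n-1}+)\ge-s_ny'(\nu_n-)-\int_I|y''|$, and the claim follows again.

As $|y''|\le|g''|+|z''|$, we obtain $\mathcal E_n-\mathcal E_{n-1}\le\int_I|g''|(|S|+\frac12)$. Thus $\mathcal E_n\le B(\max_{i\le n}|S(\nu_i)|+\frac12)$.

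Put $X_n=\max_{i\le n}(V(\nu_i)+e_i/\sigma)$. By \eqref{eq:CS}, $|S(\nu_i)|\le B+\lambda+\sigma X_n+\sqrt{2X_n}$ for $i\le n$. The definition of the energy then gives
\[
X_n\le2B\bigl(B+\lambda+\sigma X_n+\sqrt{2X_n}\bigr)+B+\tfrac12\sqrt{2k_0X_n}.
\]
Since $2B\sigma\le\frac12$, $X_n$ is bounded independently of $n$ and $\sigma$. So $e_n=O(\sigma)$. The function $V$ does not increase between folds, so $y'$ is uniformly bounded by \eqref{eq:CS}. Lemma~\ref{lem:basic}(b) now yields the range bound. The last assertion follows from Bernstein's inequality $\|g''\|_{\mathrm L^1}\le\Omega^2\|g\|_{\mathrm L^1}$ by letting $\sigma\to0$.
\end{proof}

\section{Comparison of the Folding Functions}\label{sec:comparison}

Table~\ref{tab:comparison} collects the results for an input to which all of them apply. The transitions $j_\alpha^{(2)}$ and $j_\alpha^{(3)}$ have the same height and duration. Yet the exceedance tends to zero with the reset time for the first, and to infinity for the second.

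\begin{table}[ht]
\centering
\caption{Output range for $g\in\PW_\Omega\cap\mathrm L^1(\R)$ with a transversal first crossing.}
\label{tab:comparison}
\begin{tabular}{lcc}
\toprule
folding function & $\|\Del g\|_\infty$ as $\sigma\to0$ & $\mathcal R_g(A)$ as $A\to\infty$\\
\midrule
convex Lipschitz speed, e.g.\ $j_\alpha^{(2)}$ & $\lambda+O(\sigma)$ & $\lambda$\\
soft & $\Theta(c\alpha/\sigma)$ & $\Theta(A\osc_\alpha(g))$\\
$j_\alpha^{(3)}$ & $(\frac5{16}+o(1))\,c\alpha/\sigma$ & $\Theta(A\osc_\alpha(g))$\\
\bottomrule
\end{tabular}
\end{table}

We can also compare with the encoder $\Mod_H$, equipped with a soft folding function as in \cite[Definition 2]{BJ26}. It has the same folding points as the instantaneous encoder $\Mod_{H_0}$, whose output lies in $[-\lambda,\lambda]$. Hence $\Mod_Hg=(g-j_\alpha'*g)+j_\alpha'*\Mod_{H_0}g$, and so
\[
\|\Mod_H(Ag)\|_\infty\le\lambda+A\osc_\alpha(g).
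\]
By Theorem~\ref{thm:range}, the delayed operator improves on this bound by at most a constant factor at large amplitudes, whatever the reset time.

\section{Conclusion}\label{sec:conclusion}

A reset time makes the modulo hysteresis operator well defined for transitions that start from rest. For soft transitions it does not preserve unlimited dynamic range. A long reset time cannot follow a large input, and a short one lets a small input excite an oscillation of size $c\alpha/\sigma$. For convex Lipschitz folding speeds and integrable bandlimited inputs there is no such conflict.

Our lower bounds are asymptotic, and we have not computed $\sigma_0$. They do not contradict the experiments in \cite{BJ26}, which use $j_\alpha^{(3)}$ with $\sigma=\alpha/2$. The following questions remain open.
\begin{itemize}
\item How does the range behave as $\sigma\to0$ for the linear ramp $j_\alpha^{(1)}$? It is not soft, and its speed is not convex on $(0,\infty)$.
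\item Does Theorem~\ref{thm:blowup} have an analogue for transitions that vanish to infinite order at $0$?
\item For which soft transitions besides $j_\alpha^{(3)}$ is the constant $M_j$ of Proposition~\ref{prop:upper} attained?
\end{itemize}

\end{document}
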